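# Quadratic Simulation Functions from Noisy Data: Necessary and Sufficient Conditions for Hierarchical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samari, Sandberg, Johansson, and Lavaei gave sufficient conditions for constructing a reduced-order model (ROM), a quadratic simulation function (SF), and an interface function from noisy input–state data of a discrete-time linear system. We characterize exactly the dissipation inequality behind their result. Some interface, however nonlinear, enforces it for all systems consistent with the data and the noise energy bound if and only if two linear matrix inequalities hold. An explicit linear interface then works. Necessity uses a nondegeneracy condition that is automatic in their setting when there are at least two states. For polytopic ROM constraints, we obtain a semidefinite program that is feasible for some decay rate exactly when a common quadratic SF exists. Its closeness bound is never worse than theirs and can be smaller by an arbitrarily large factor. The bound is within $\sqrt2$ of that of any quadratic SF with an affine interface, and this constant is sharp at a fixed decay rate. The sufficiency part extends to noisy input–output data of observable plants of known order, and to systems with a known Lipschitz nonlinearity.

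## I. Introduction

In hierarchical control, a controller is synthesized for a reduced-order model (ROM) and transferred to the plant by an interface function. A simulation function (SF) bounds the resulting output mismatch at every time step, which allows logic specifications to be transferred as well [2]. If the plant is known only through noisy data, the SF and the interface must work for every system that explains those data.

Samari, Sandberg, Johansson, and Lavaei [1, Theorem 3.3] construct these objects by a semidefinite program (SDP). Their conditions are only sufficient. They prescribe a linear interface, impose a Sylvester equation on the data, and estimate the error terms separately using six tuning parameters. When the SDP is infeasible or its bound is poor, one cannot tell whether the data or the method is responsible. Partial state measurements and nonlinear dynamics are left open in [1, Section IV-C].

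**Related Literature and Core Contribution.** The closest work is [1], and [3] is its continuous-time nonlinear counterpart. SFs for partially observed stochastic systems with known models are developed in [4]. Lossless data-driven conditions for *linear* feedback follow from the matrix S-lemma [5], [6] or Petersen's lemma [7], also under measurement errors [8], [9]. Invariant ellipsoids are optimized in [10] from exact data with measured disturbances. The input–output designs in [11]–[13] concern stabilization, dissipativity, and $H_2$ performance rather than SFs. In model-based continuous-time quadratic stabilization, nonlinear feedback can outperform linear feedback [14], though not under norm-bounded uncertainty [15]. Our main theorem has the flavor of the latter result, but it is data-driven and preserves the given SF and all its gains.

Our contributions are as follows. Items 1 and 2 use the nondegeneracy Assumption 1 and refer to the same set of data-consistent systems as [1].

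1. Theorem 3.5 characterizes, by two linear matrix inequalities (LMIs), when an *arbitrary* interface can enforce the dissipation inequality underlying [1]. Every certificate of [1] satisfies these LMIs, and smooth nonquadratic SFs offer no improvement in the sense of Corollary 3.6.
2. For polytopic ROM constraints, Theorem 3.7 decides the existence of a quadratic SF as defined in [1]. It also bounds the loss in closeness by $\sqrt2$ against affine interfaces. For process noise and sufficiently rich data, it gives an explicit factor against all interfaces.
3. Theorem 3.8 and Proposition 3.9 give sufficient conditions in the two directions left open in [1]: input–output data (known order), and nonlinear dynamics (known Lipschitz nonlinearity).

The main obstacle is that a nonlinear interface produces a different S-procedure multiplier at each state. We eliminate the input and then merge these multipliers using a lemma of Yuan [16].

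**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|x|_P^2=x^\top Px$. Vertical stacking is written $(a,b)$. The symbol $\dagger$ denotes the pseudoinverse, and $\star$ a block determined by symmetry. The Loewner order is $\succeq$.

## II. Problem Formulation

### A. System and ROM Descriptions

We use a noise model that covers both process and measurement errors, as in [8], [9].

**Definition 2.1.** A discrete-time linear control system $\Sigma$ is given by
$$x(k+1)=Ax(k)+B\nu(k)+V_S^\top\Gamma\varpi(k),\qquad y(k)=Cx(k),\tag{1}$$
where $x(k)\in\mathbb R^n$, $\nu(k)\in\mathbb R^m$, $|\varpi(k)|\le1$, and
$$S=[A\ \ B],\qquad V_S^\top=[I_n\ \ {-A}\ \ {-B}].$$
The matrix $S$ is unknown, whereas $C$ and $\Gamma\in\mathbb R^{(2n+m)\times n_w}$ are known.

The *process-noise setting* is the case $C=I_n$ and $\Gamma=(\varepsilon I_n,0,0)$ with $\varepsilon>0$. The disturbance is then any vector of norm at most $\varepsilon$, as in [1].

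**Definition 2.2.** A ROM $\hat\Sigma$ with reconstruction matrix $R\in\mathbb R^{n\times\hat n}$ is given by
$$\hat x^+=\hat A\hat x+\hat B\hat u,\qquad \hat y=CR\hat x,\tag{2}$$
with compact state and input sets $\hat{\mathbb X}\subset\mathbb R^{\hat n}$ and $\hat{\mathbb U}\subset\mathbb R^{\hat m}$. Its trajectories remain in the set of admissible pairs, assumed nonempty,
$$\hat{\mathbb Z}=\{\hat z=(\hat x,\hat u)\in\hat{\mathbb X}\times\hat{\mathbb U}:\hat x^+\in\hat{\mathbb X}\}.$$

As in [1], the designer fixes $\hat A$ and $\hat B$, and $R$ is computed from data.

### B. Simulation Functions

The next definition is [1, Definition 2.3], required uniformly over a set $\mathcal C$ of systems. Write $x^+=Ax+Bu+V_S^\top\Gamma w$.

**Definition 2.3.** A function $\mathcal S$ is an SF for $\mathcal C$, with constants $\alpha>0$, $\kappa\in(0,1)$, and $\rho,\psi\ge0$, if
$$\alpha|C(x-R\hat x)|^2\le\mathcal S(x,\hat x)\tag{3a}$$
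on $\mathbb R^n\times\hat{\mathbb X}$, and if for every $x$ and $\hat z\in\hat{\mathbb Z}$ there is an input $u$ such that
$$\mathcal S(x^+,\hat x^+)\le\kappa\mathcal S(x,\hat x)+\rho|\hat u|^2+\psi\qquad\forall S\in\mathcal C,\ |w|\le1.\tag{3b}$$
Any map $(x,\hat z)\mapsto u$ achieving (3b) is an interface function.

Let $\bar u=\max_{\hat{\mathbb Z}}|\hat u|$. Iterating (3b), as in [1, Theorem 2.4], gives
$$|y(k)-\hat y(k)|^2\le\frac{\kappa^k\mathcal S(x(0),\hat x(0))}{\alpha}+\delta^2,\qquad\delta^2:=\frac{\rho\bar u^2+\psi}{\alpha(1-\kappa)}.\tag{4}$$
We call $\delta$ the *closeness bound*. A *quadratic SF* is one of the form
$$\mathcal S(x,\hat x)=|e|_P^2,\qquad e=x-R\hat x,\quad P\succ0.\tag{5}$$

The proof in [1] reaches (3b) through a dissipation inequality, to which we give a name.

**Definition 2.4.** Given $\mathcal S$, $\kappa$, $c\ge0$, and $\sigma>0$, property $\mathrm D(\hat z,c,\sigma)$ holds if for every $x$ there is an input $u$ such that
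$$\mathcal S(x^+,\hat x^+)\le\kappa\mathcal S(x,\hat x)+c+\sigma|w|^2\qquad\forall S\in\mathcal C,\ w\in\mathbb R^{n_w}.\tag{6}$$

No structure or continuity is required of the map from $x$ to $u$.

## III. Data-Driven Methodology

### A. Data Collection

An experiment of length $T$ yields matrices $X_+$, $X$, $U$ with columns $x(k+1)$, $x(k)$, $\nu(k)$ for $0\le k<T$. Set $H=(X,U)$ and $Z=(X_+,X,U)$, and let $W$ collect the unknown $\varpi(k)$. Then $V_S^\top Z=V_S^\top\Gamma W$ and $WW^\top\preceq TI$. Hence the true system belongs to
$$\mathcal C:=\{S:V_S^\top MV_S\succeq0\},\qquad M:=T\Gamma\Gamma^\top-ZZ^\top.\tag{7}$$
From now on $\mathcal C$ denotes this set. In the process-noise setting it is the set used in [1, (21)]. Our necessity results need one assumption.

**Assumption 1.** The matrix $M$ has a positive eigenvalue.

**Remark 3.1.** For the true system, $V_S^\top MV_S=V_S^\top\Gamma(TI-WW^\top)\Gamma^\top V_S$. Since $\operatorname{tr}WW^\top\le T$, the kernel of $TI-WW^\top$ has dimension at most one, and it is trivial if some $|\varpi(k)|<1$. Thus Assumption 1 holds if $\operatorname{rank}V_S^\top\Gamma\ge2$. It also holds if $V_S^\top\Gamma\ne0$ and some $|\varpi(k)|<1$. In particular, it is automatic in the process-noise setting with $n\ge2$, whatever the rank of $H$.

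### B. Data-Driven ROM and SF Construction

We begin with a version of the matrix S-lemma of [5], [6], [9], proved in the form we need.

**Lemma 3.2.** *Let Assumption 1 hold and let $F$ be symmetric. If $V_S^\top FV_S\succeq0$ for all $S\in\mathcal C$, then $F\succeq\mu M$ for some $\mu\ge0$.*

*Proof.* Let $V=V_S$ for the true system, and write $\xi\in\mathbb R^{2n+m}$ as $\xi=Vz+(0,\zeta)$. We claim that, for a dense set of $\xi$, there is a vector $a$ with $a^\top z=1$ and $V^\top M\xi\in\operatorname{span}(a)$.

If $V^\top M=0$, take $a=z/|z|^2$ for $z\ne0$. Otherwise, the polynomial
$$\pi(\xi)=z^\top V^\top M\xi=z^\top V^\top MVz+z^\top V^\top M(0,\zeta)$$
is not identically zero, since that would force $V^\top MV=0$ and $V^\top M(0,I)=0$, hence $V^\top M=0$. Take $a=V^\top M\xi/\pi(\xi)$ wherever $\pi(\xi)\ne0$.

Consider such a $\xi$ with $\xi^\top M\xi>0$. The matrix $V'=V+(\xi-Vz)a^\top$ has top block $I_n$, so $V'=V_{S'}$ for some $S'$. Every $v\in\mathbb R^n$ can be written as $v=sz+v_0$ with $a^\top v_0=0$. Then $V'v=s\xi+Vv_0$ and $v_0^\top V^\top M\xi=0$, so
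$$v^\top V'^\top MV'v=s^2\xi^\top M\xi+v_0^\top V^\top MVv_0\ge0.$$
Hence $S'\in\mathcal C$, and $V'z=\xi$ gives $\xi^\top F\xi\ge0$.

By continuity, this inequality holds on the closure of $\{\xi:\xi^\top M\xi>0\}$. Under Assumption 1, that closure is $\{\xi:\xi^\top M\xi\ge0\}$. The classical S-lemma [17], whose Slater condition is Assumption 1, now provides $\mu$. ∎

For $\bar P=P^{-1}$, $\tau=1/\sigma$, and $\mu\ge0$, define
$$\Psi=\begin{bmatrix}\Psi_0&\star\\ \Psi_1&\Psi_2\end{bmatrix}:=\operatorname{diag}(\bar P,0,0)-\tau\Gamma\Gamma^\top-\mu M,\tag{8}$$
where $\Psi_2$ is $m\times m$. With $g_0=(R\hat x^+,x)$ and $g=(g_0,u)$, the next error is
$$e^+=x^+-R\hat x^+=V_S^\top(\Gamma w-g).$$
We therefore study the inequality
$$|V_S^\top(\Gamma w-g)|_P^2\le s+\sigma|w|^2\qquad\forall S\in\mathcal C,\ w\in\mathbb R^{n_w}.\tag{9}$$

**Lemma 3.3.** *(a) If $s,\mu\ge0$, $\Psi\succeq0$, and $s\Psi_0\succeq g_0g_0^\top$, then (9) holds with $u=\Psi_1\Psi_0^\dagger g_0$.*

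*(b) If Assumption 1 holds and (9) holds with $s>0$, then $s\Psi\succeq gg^\top$ for some $\mu\ge0$.*

*Proof.* Let $s>0$. Replace $w$ by $w/t$ in (9) and multiply by $t^2$. This shows that (9) is equivalent to
$$\big\|P^{1/2}V_S^\top[\sqrt\tau\,\Gamma\ \ {-g/\sqrt s}]\big\|\le1\qquad\forall S\in\mathcal C,$$
that is, to
$$V_S^\top\big(\operatorname{diag}(\bar P,0,0)-\tau\Gamma\Gamma^\top-gg^\top/s\big)V_S\succeq0\qquad\forall S\in\mathcal C.$$
Part (b) follows from Lemma 3.2. Conversely, by (7), the last display holds whenever $s\Psi\succeq gg^\top$.

For (a), let $G=(I,\Psi_1\Psi_0^\dagger)$, so that $g=Gg_0$. The generalized Schur complement gives $\Psi\succeq G\Psi_0G^\top$, and thus $s\Psi\succeq gg^\top$. If $s=0$, apply this argument to every $s>0$ and pass to the limit. ∎

The following lemma merges state-dependent multipliers.

**Lemma 3.4.** *Let $F(\mu)$ be symmetric and affine in $\mu\in[\mu_-,\mu_+]$, and let $J$ be a matrix. Suppose that, for each $\eta$ in a dense subset of the unit sphere, some $\mu$ in this interval satisfies $F(\mu)\succeq J\eta\eta^\top J^\top$. Then $F(\mu)\succeq JJ^\top$ for some $\mu$ in the interval.*

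*Proof.* For every $\xi$ and every such $\eta$,
$$(\xi^\top J\eta)^2\le\max\{\xi^\top F(\mu_-)\xi,\ \xi^\top F(\mu_+)\xi\}.$$
The supremum of the left side over $\eta$ is $\xi^\top JJ^\top\xi$. Yuan's lemma [16] states that if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. Apply it to $F(\mu_\pm)-JJ^\top$ and use that $F$ is affine. ∎

We can now state the main result. Define
$$R_{\mathrm e}=\begin{bmatrix}R\hat A&R\hat B\\R&0\end{bmatrix},\qquad\text{so that}\quad R_{\mathrm e}\hat z=(R\hat x^+,R\hat x).$$

**Theorem 3.5.** *Let $\mathcal S$ be as in (5), and let $\kappa\in(0,1)$, $\sigma>0$, $N\in\mathbb R^{(\hat n+\hat m)\times l}$, and $0\preceq\Xi\in\mathbb R^{l\times l}$. Under Assumption 1, the following are equivalent.*

*(a) Property $\mathrm D(Nt,t^\top\Xi t,\sigma)$ holds for every nonzero $t\in\mathbb R^l$.*

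*(b) For some $\mu\ge0$,*
$$\Psi\succeq0,\qquad\begin{bmatrix}\Psi_0-\operatorname{diag}(0,\bar P/\kappa)&R_{\mathrm e}N\\ \star&\Xi\end{bmatrix}\succeq0.\tag{10}$$

*Moreover, even without Assumption 1, (b) implies that the linear interface*
$$u=\Psi_1\Psi_0^\dagger\begin{bmatrix}R(\hat A\hat x+\hat B\hat u)\\x\end{bmatrix}\tag{11}$$
*achieves (6) with $\hat z=Nt$ and $c=t^\top\Xi t$, for all $x$ and $t$.*

*Proof.* For $h>0$, set $\Xi_h=\Xi+hI$ and
$$J_h=\left[\begin{bmatrix}0\\(\bar P/\kappa)^{1/2}\end{bmatrix}\quad R_{\mathrm e}N\Xi_h^{-1/2}\right],\qquad\eta=\big((\kappa P)^{1/2}e,\ \Xi_h^{1/2}t\big).$$
When $\hat z=Nt$, we have
$$g_0=J_h\eta,\qquad|\eta|^2=\kappa|e|_P^2+t^\top\Xi_ht.$$
By the Schur complement, the second LMI in (10), with $\Xi_h$ in place of $\Xi$, is equivalent to $\Psi_0\succeq J_hJ_h^\top$.

*Sufficiency.* If (b) holds, then $|\eta|^2\Psi_0\succeq|\eta|^2J_hJ_h^\top\succeq g_0g_0^\top$. By Lemma 3.3(a), the input (11) satisfies (9) with $s=|\eta|^2$. This input does not depend on $h$, so letting $h\to0$ gives (6).

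*Necessity.* Assume (a), and let $\mathcal I=\{\mu\ge0:\Psi\succeq0\}$. This set is closed and convex, and it is bounded by Assumption 1.

Take a unit vector $\eta$ with $t\ne0$. Such vectors are dense in the sphere, and each determines $\hat z=Nt$ and $x=e+R\hat x$. By (a), some input satisfies (9) with $s=1$. Lemma 3.3(b) gives a multiplier $\mu$, depending on $\eta$, with $\Psi\succeq gg^\top$. Consequently,
$$\mu\in\mathcal I,\qquad\Psi_0\succeq J_h\eta\eta^\top J_h^\top.$$
The input no longer appears. Lemma 3.4 yields one multiplier $\mu_h\in\mathcal I$ with $\Psi_0\succeq J_hJ_h^\top$. Any accumulation point of $\mu_h$ as $h\to0$ satisfies (10). ∎

For fixed $\kappa$ and $N$, the conditions (10) are jointly linear in $(\bar P,R,\mu,\tau,\Xi)$. As in the stabilization results of [6], the feedback gain is recovered afterwards by a formula.

Two choices of $N$ are useful. For $N=\hat z$ and $\Xi=c$, scaling $(x,u,w)$ by $t$ shows that (a) is just $\mathrm D(\hat z,c,\sigma)$. The choice $N=I$ treats all ROM transitions at once.

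**Corollary 3.6.** *Let $N=I$ and $\Xi=\operatorname{diag}(\beta I_{\hat n},\rho I_{\hat m})$ with $\beta,\rho\ge0$.*

*(a) If (10) holds and $C\bar PC^\top\preceq I/\alpha$, then (5) is an SF with interface (11) and $\psi=\beta\max_{\hat{\mathbb X}}|\hat x|^2+\sigma$.*

*(b) In the process-noise setting, under Assumption 1, every certificate produced by [1, Theorem 3.3] is obtained from (a) with the same $P,R,\alpha,\kappa,\rho,\psi$.*

*(c) Let Assumption 1 hold and $0\in\operatorname{int}\hat{\mathbb Z}$. Let $\mathcal S'$ be twice differentiable at the origin, with $\mathcal S'(R\hat x,\hat x)=0$ and $\mathcal S'(x,\hat x)\ge\alpha|x-R\hat x|^2$. If $\mathcal S'$ has property $\mathrm D(\hat z,\hat z^\top\Xi\hat z,\sigma)$ for all $\hat z\in\hat{\mathbb Z}$, then (10) holds for some $P\succeq\alpha I$ and $\mu\ge0$.*

*Proof.* Part (a) follows from Theorem 3.5 and $|w|\le1$.

(b) The proof in [1] uses the true system only through $S\in\mathcal C$. Before $|\hat x|$ and the disturbance are replaced by their upper bounds, it establishes (6) for all $\hat z$ with $c=\beta|\hat x|^2+\rho|\hat u|^2$. Here $\beta\max|\hat x|^2$ and $\sigma$ are the two summands of [1, (15b)]. Apply Theorem 3.5.

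(c) The second-order Taylor polynomial of $\mathcal S'$ is a nonnegative quadratic form that vanishes where $x=R\hat x$. It therefore has the form (5), with $P\succeq\alpha I$.

Fix $x$ and $\hat z$. For small $h>0$, let $hu_h$ be an input achieving (6) for $\mathcal S'$ at $(hx,h\hat z)$. We may take $u_h$ orthogonal to $\bigcap_{S\in\mathcal C}\ker B$. The lower bound on $\mathcal S'$, together with (6) at $w=0$, shows that $Bu_h$ is bounded as $h\to0$ for each $S\in\mathcal C$. Finitely many kernels already give the intersection, so $u_h$ is bounded.

Write (6) with disturbance $hw$, divide by $h^2$, and pass to the limit along a convergent subsequence of $u_h$. This gives $\mathrm D(\hat z,\hat z^\top\Xi\hat z,\sigma)$ for (5), and Theorem 3.5 applies. ∎

### C. Optimizing the Closeness Guarantee

From now on, let $\hat{\mathbb X}$ and $\hat{\mathbb U}$ be polytopes, and let $\hat z_1,\dots,\hat z_L$ be the vertices of $\hat{\mathbb Z}$. To exclude trivial ROMs, restrict $R$ to a nonempty affine set $\mathcal R$, for instance by fixing some rows as in [1, Section V]. For fixed $\kappa\in(0,1)$, consider
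$$\begin{aligned}\delta_\star(\kappa)^2:=\inf\ &\gamma\\ \text{s.t. }&\gamma>0,\quad\bar P\succ0,\quad R\in\mathcal R,\quad C\bar PC^\top\preceq\gamma I,\\&\text{(10) holds with }(N,\Xi,\mu,\tau)=(\hat z_j,c_j,\mu_j,\tau_j),\\&\mu_j\ge0,\quad\begin{bmatrix}\tau_j&1\\1&1-\kappa-c_j\end{bmatrix}\succeq0,\qquad j=1,\dots,L.\end{aligned}\tag{12}$$
The last LMI says that $\tau_j>0$ and $c_j+1/\tau_j\le1-\kappa$. In the process-noise setting, we also define
$$Q=\varepsilon^2TI-X_+(I-H^\dagger H)X_+^\top.$$

**Theorem 3.7.** *(a) Every feasible point of (12) yields a quadratic SF with closeness bound $\sqrt\gamma$. An interface is obtained by writing $\hat z$ as a convex combination $\sum_j\lambda_j\hat z_j$ and using (11) with $(\mu,\tau)=\sum_j\lambda_j(\mu_j,\tau_j)$.*

*Conversely, let Assumption 1 hold. Consider any quadratic SF for $\mathcal C$ with $R\in\mathcal R$, rate $\kappa$, and closeness bound $\delta$.*

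*(b) Whatever its interface, (12) is feasible at rate $\sqrt\kappa$.*

*(c) If it is produced by [1, Theorem 3.3], then $\delta_\star(\kappa)\le\delta$.*

*(d) If its interface is affine in $x$ for each $\hat z$, then $\delta_\star(\kappa)\le\sqrt2\,\delta$.*

*(e) In the process-noise setting, let $H$ have full row rank and $Q\succ0$. Then, whatever the interface,*
$$\delta_\star(\kappa)\le\sqrt{1+\chi}\;\delta,\qquad\chi:=\lambda_{\max}(Q)/\lambda_{\min}(Q).$$

*Proof.* (a) For fixed $\bar P$ and $R$, the constraints are convex in $(\hat z,c,\mu,\tau)$, so they hold for the convex combination. Theorem 3.5 gives (3b) with $\rho=0$ and $\psi=1-\kappa$. Also, (3a) holds with $\alpha=1/\gamma$.

For the converses, suppose that (5) satisfies (3a), with $R\in\mathcal R$. Suppose also that it has the properties $\mathrm D(\hat z_j,c_j,\sigma_j)$ at rate $\kappa$, with $c_j+\sigma_j\le\bar\psi$ for all $j$. Multiply $P$, $c_j$, and $\sigma_j$ by $(1-\kappa)/\bar\psi$, and apply Theorem 3.5 at each vertex. This gives a feasible point of (12) and
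$$\delta_\star(\kappa)^2\le\frac{\bar\psi}{\alpha(1-\kappa)}.\tag{13}$$
Put $\psi'=\rho\bar u^2+\psi$. By an arbitrarily small increase of $\psi$, we may assume $\psi'>0$. Fix a vertex $\hat z$.

(b) Using (3b) at $e=0$ with $\pm w$ gives $|V_S^\top\Gamma w|_P^2\le\psi'|w|^2$ for all $S\in\mathcal C$. Combine this with (3b) at $w=0$ and the inequality
$$|a+b|_P^2\le\frac{|a|_P^2}{\sqrt\kappa}+\frac{|b|_P^2}{1-\sqrt\kappa}.$$
We obtain $\mathrm D\big(\hat z,\psi'/\sqrt\kappa,\psi'/(1-\sqrt\kappa)\big)$ at rate $\sqrt\kappa$, and (13) applies.

(c) The proof of Corollary 3.6(b) gives property $\mathrm D$ with $c+\sigma\le\psi'$. Apply (13).

(d) With $u=Ke+u_0$, we have $e^+=(A+BK)e+V_S^\top\Gamma w+b_S$, where $b_S$ is independent of $(e,w)$. If $a:=|w|>1$, apply (3b) at $\pm(e,w)/a$ and multiply by $a^2$:
$$|(A+BK)e+V_S^\top\Gamma w\pm ab_S|_P^2\le\kappa|e|_P^2+\psi'|w|^2.$$
By convexity, $|e^+|_P^2$ obeys the same bound. For $|w|\le1$, (3b) applies directly. Hence $\mathrm D(\hat z,\psi',\psi')$ holds, and (13) gives the claim.

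(e) Let $b=\varepsilon/\sqrt{\lambda_{\max}(Q)}$ and, for $s\ge0$, define
$$f(e,t,u,s)=\max_{S\in\mathcal C,\ |v|\le s}\big|A(e+tR\hat x)+Bu-tR\hat x^++bQ^{1/2}v\big|_P^2.$$
This function is convex in $(e,t,u)$ and nondecreasing in $s$. It also satisfies $f(ae,at,au,|a|s)=a^2f(e,t,u,s)$. Since $\|bQ^{1/2}\|=\varepsilon$, condition (3b) provides, for every $e$, an input with $f(e,1,u,1)\le\kappa|e|_P^2+\psi'$.

Fix $e$ and $r\ge0$. Apply this at $e/a$ for $a=\pm\sqrt{1+r}$ and rescale. We get inputs $u_\pm$ with
$$f\big(e,\pm\sqrt{1+r},u_\pm,\sqrt{1+r}\big)\le\kappa|e|_P^2+\psi'(1+r).$$
Take the convex combination for which $t=1$, and use monotonicity in $s$. This yields
$$\inf_uF(u,r)\le\kappa|e|_P^2+\psi',\qquad F(u,r):=f(e,1,u,\sqrt r)-\psi'r.\tag{14}$$

We next show that one input serves all $r$. With $S_0=X_+H^\dagger$, completing the square in (7) gives
$$\mathcal C=\{S_0+Q^{1/2}\Upsilon(HH^\top)^{-1/2}:\|\Upsilon\|\le1\}.$$
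Put $v_0=S_0(x,u)-R\hat x^+$ and $q=|(HH^\top)^{-1/2}(x,u)|$, where $x=e+R\hat x$. Then
$$f(e,1,u,\sqrt r)=\varphi\big((q+b\sqrt r)^2\big),\qquad\varphi(\omega)=\max_{|v|^2\le\omega}|v_0+Q^{1/2}v|_P^2.$$
Let $d_i>0$ be the eigenvalues of $Q^{1/2}PQ^{1/2}$, and let $a_i$ be the coordinates of $Q^{1/2}Pv_0$ in an orthonormal eigenbasis. Then
$$\varphi(\omega)=|v_0|_P^2+\max_{\pi_i\ge0,\ \sum_i\pi_i\le\omega}\ \sum_i\big(d_i\pi_i+2|a_i|\sqrt{\pi_i}\big),$$
so $\varphi$ is concave and nondecreasing. Since $(q+b\sqrt r)^2$ is concave in $r$, so is $F$. Moreover, $F$ is continuous and convex in $u$, and $F(u,0)\ge q^2\max_id_i\to\infty$ as $|u|\to\infty$.

For a continuous convex–concave function on convex sets, one of which is compact, the infimum and supremum commute [18]. Hence, by (14), for each $\bar r\ge0$ the set
$$\{u:F(u,r)\le\kappa|e|_P^2+\psi'\ \text{ for all }r\in[0,\bar r]\}$$
is nonempty and compact. These sets are nested, so they share a point $u$.

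Finally, every $\varepsilon w$ equals $bQ^{1/2}v$ for some $v$ with $|v|^2\le\chi|w|^2$. Taking $r=\chi|w|^2$ proves $\mathrm D(\hat z,\psi',\chi\psi')$, and (13) completes the proof. ∎

### D. Input–Output Data and Nonlinear Systems

Consider an unknown plant
$$x_\circ(k+1)=A_\circ x_\circ(k)+B_\circ\nu(k)+d_x(k),\qquad y(k)=C_\circ x_\circ(k)+d_y(k),$$
where only $\nu$ and $y\in\mathbb R^p$ are measured.

**Assumption 2.** The matrix $C_\circ$ has full row rank. We know the order $n_\circ$ and an integer $\ell$ for which the $\ell$-step observability matrix has rank $n_\circ$. We also know $\varepsilon$ such that $|\tilde y_k|<\varepsilon$ at all times. Here $\tilde y_k$ is the difference between $(y(k-\ell+1),\dots,y(k+1))$ and the noise-free response from $x_\circ(k-\ell+1)$ to the same inputs.

For measurement noise alone, any $\varepsilon>\sqrt{\ell+1}\,\sup_k|d_y(k)|$ is valid. We do not require $p\ell=n_\circ$.

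Following the idea of selecting independent past samples [11], set
$$\zeta(k)=\big(y(k-\ell+1),\dots,y(k),\nu(k-\ell+1),\dots,\nu(k-1)\big),\qquad x(k)=\Pi\zeta(k).$$
The matrix $\Pi$ selects $n=n_\circ+m(\ell-1)$ coordinates, the first $p$ of which are $y(k)$. Put $C=[I_p\ \ 0]$ and
$$\Gamma w=\varepsilon\big(\Pi(w_+,0),\ \Pi(w_-,0),\ 0\big),$$
where $w_+$ and $w_-$ are the last and first $p\ell$ entries of $w\in\mathbb R^{p(\ell+1)}$. The experiment starts at time $1-\ell$.

**Theorem 3.8.** *Let Assumption 2 hold.*

*(a) For any such $\Pi$, every feasible point of (12) yields an output-feedback interface with*
$$|y(k)-\hat y(k)|^2\le\gamma\big(1+\kappa^k\mathcal S(x(0),\hat x(0))\big).$$

*(b) Let $(A_\circ,B_\circ)$ be controllable. Fix the experiment's initial state, and fix an input that is persistently exciting of order $n_\circ+\ell$. Then, for some $\Pi$ and $\kappa$, (12) is feasible for all sufficiently small $\varepsilon$ and all admissible noise.*

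*(c) In (b), suppose also that $\hat A$ is invertible, that $A_\circ R_\circ+B_\circ E=R_\circ\hat A$ for some $R_\circ,E$, and that $\mathcal R=\{R:CR=C_\circ R_\circ\}$. Then $\delta_\star(\kappa)=O(\varepsilon+\|\hat B\|)$, with a constant independent of $\varepsilon$, $\hat B$, and the noise.*

*Proof.* (a) By observability, the noise-free windows $\zeta(k)$ form an $n$-dimensional space $\mathcal B$. It is parameterized bijectively by $x_\circ(k-\ell+1)$ and the $\ell-1$ inputs.

Let $\Gamma_x$ be the middle block of $\Gamma$. The corresponding diagonal block of the second LMI in (10) gives
$$\mu(XX^\top-T\Gamma_x\Gamma_x^\top)\succeq\bar P/\kappa\succ0.$$
If some $a\ne0$ were orthogonal to $\Pi\mathcal B$, then $a^\top X=a^\top\Gamma_xW$ with $\varpi(k)=\tilde y_k/\varepsilon$. This contradicts the displayed inequality, since $WW^\top\preceq TI$. Feasibility therefore certifies that $\Pi:\mathcal B\to\mathbb R^n$ is bijective.

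A noise-free window and the next input determine the next window linearly. In the coordinates given by $\Pi$, this defines a pair $(A,B)$ satisfying
$$V_S^\top\big((x(k+1),x(k),\nu(k))-\Gamma\varpi(k)\big)=0.$$
This is (1), both during the experiment and in operation. Theorem 3.7(a) and (4) give the bound.

(b) Controllability makes $[A_\circ\ \ B_\circ]$ surjective. Thus $x_\circ(k)$, and hence $y(k)$, takes every value as the window ranges over $\mathcal B$. The coordinates $y(k)$ can therefore be completed to a selection $\Pi$ that is bijective on $\mathcal B$. The resulting pair $(A,B)$ is controllable: first steer the plant to any state, and then apply any $\ell-1$ inputs.

Under our controllability and excitation hypotheses, the matrix whose columns stack a noise-free state and the next $\ell$ inputs has full row rank [19, Corollary 2]. Hence the noise-free $H$ has full row rank. By (1), the noisy $H$ differs from it by $O(\varepsilon)$.

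Every $S'\in\mathcal C$ satisfies $\|V_{S'}^\top Z\|\le\sqrt T\|V_{S'}^\top\Gamma\|$. Subtracting $V_S^\top Z$ gives
$$\|(S'-S)H\|\le O(\varepsilon)(1+\|S'-S\|).$$
Thus $\|S'-S\|=O(\varepsilon)$ uniformly on $\mathcal C$ for small $\varepsilon$.

Choose $K$, $P$, and $\kappa\in(0,1)$ such that $|(A'+B'K)e|_P\le\kappa|e|_P$ for all $S'$ near $S$. For any $R\in\mathcal R$ and any $E$, the input $u=Ke+E\hat x$ gives
$$|e^+|_P\le\kappa|e|_P+a_0+a_1|w|$$
on $\mathcal C$, where $0<a_1=O(\varepsilon)$ and
$$a_0=\max_{\hat{\mathbb Z}}|(AR+BE-R\hat A)\hat x-R\hat B\hat u|_P+O(\varepsilon).$$
Squaring and using convexity proves $\mathrm D\big(\hat z,2a_0^2/(1-\kappa),2a_1^2/(1-\kappa)\big)$.

Assumption 1 holds by Remark 3.1. Indeed, $|\varpi(k)|<1$, and $V_S^\top\Gamma\ne0$ because the last $p$ entries of $w$ enter only the first block of $\Gamma w$. By (13), the SDP is feasible and $\delta_\star(\kappa)=O(a_0+a_1)$.

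(c) Let $R\hat x$ be $\Pi\zeta(0)$ for the noise-free trajectory $x_\circ(j)=R_\circ\hat A^j\hat x$, $\nu(j)=E\hat A^j\hat x$, $j\in\mathbb Z$. Then $CR=C_\circ R_\circ$ and $AR+BE=R\hat A$. Hence $a_0=O(\varepsilon+\|\hat B\|)$. ∎

We now return to state measurements and consider
$$x^+=Ax+A_\phi\phi(\Lambda x)+Bu+\varepsilon w,\qquad|w|\le1.$$
The matrix $\Lambda$ and the $1$-Lipschitz map $\phi$ are known, whereas $S=[A\ \ A_\phi\ \ B]$ is unknown. Insert the samples $\phi(\Lambda x(k))$ into $Z$ above $U$, and pad $\Gamma$ and $\operatorname{diag}(\bar P,0,0)$ with zeros. In (8), $\Psi_2$ remains the last $m\times m$ block.

Suppose that $\mathcal R$ prescribes $\Lambda R=\hat\Lambda$. Enclose the triples $(\hat x^+,\hat x,\phi(\hat\Lambda\hat x))$, $\hat z\in\hat{\mathbb Z}$, in a polytope with vertices $(a_j,b_j,f_j)$, and put $r_j=(Ra_j,Rb_j,f_j)$.

**Proposition 3.9.** *Index (12) by these vertices, add variables $Y\succ0$ and $\lambda>0$, and replace the second LMI in (10) by*
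$$\begin{bmatrix}\Psi_0-\operatorname{diag}(0,Y,\lambda I)&r_j\\\star&c_j\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\kappa\bar P&\bar P&\bar P\Lambda^\top\\\star&Y&0\\\star&\star&\lambda I\end{bmatrix}\succeq0.$$
*Then every feasible point yields a quadratic SF for the nonlinear system with closeness bound $\sqrt\gamma$. The interface is $u=\Psi_1\Psi_0^\dagger(R\hat x^+,x,\phi(\Lambda x))$, with $(\mu,\tau)$ interpolated over the polytope.*

*Proof.* By interpolation, the first LMI holds for $r=(R\hat x^+,R\hat x,\phi(\hat\Lambda\hat x))$. The second gives $Y^{-1}+\Lambda^\top\Lambda/\lambda\preceq\kappa P$. Now
$$g_0:=(R\hat x^+,x,\phi(\Lambda x))=r+(0,e,v),\qquad|v|\le|\Lambda e|.$$
As in the sufficiency proof of Theorem 3.5,
$$g_0g_0^\top\preceq\big(e^\top Y^{-1}e+|v|^2/\lambda+c\big)\Psi_0\preceq\big(\kappa|e|_P^2+c\big)\Psi_0.$$
The proof of Lemma 3.3(a) does not depend on the length of $g_0$. It therefore gives (3b) with $\rho=0$ and $\psi=1-\kappa$, while (3a) holds with $\alpha=1/\gamma$. ∎

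## IV. Discussion

### A. Feasibility Analysis of SDP (12)

Under Assumption 1, Theorem 3.7(a) and (b) show that (12) is feasible for some $\kappa$ if and only if a quadratic SF for $\mathcal C$ exists with $R\in\mathcal R$. Infeasibility at all rates thus rules out every interface for such SFs. No Sylvester equation is imposed, since its residual is accounted for in the constants $c_j$.

The factor in Theorem 3.7(e) is computable from the data. It is also small under a modest noise margin, because
$$\varepsilon^2(TI-WW^\top)\preceq Q\preceq\varepsilon^2TI.$$
If $WW^\top\preceq TI/2$, then $\chi\le2$ and the factor is at most $\sqrt3$.

### B. Scalability Analysis

The size of (12) is independent of $T$. It has at most $n(n+1)/2+n\hat n+3L+1$ scalar variables, and its $2L$ main LMIs have sizes $2n+m$ and $2n+1$. Only $\kappa$ requires a search. The number $L$ is independent of $n$ but may be exponential in $\hat n+\hat m$. When $L$ is too large, Corollary 3.6 needs only two main LMIs and still contains every certificate of [1].

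### C. Limitations

The necessity results concern a common SF and the energy-based set (7). Using the individual sample bounds may give a smaller set of systems.

The characterization is exact for the gains in (6) and for the existence of a quadratic SF. For the closeness bound of Definition 2.3, it is exact only up to the factors in Theorem 3.7. We do not know the best factor in part (e) when $\chi>1$. The results of Section III-D are sufficient conditions only.

## V. Case Studies

Both examples are in the process-noise setting and are solved analytically.

**An unbounded improvement over [1].** Let $0<\theta<1/2$, $a=1-\theta$, and $b=\theta^{3/4}$. Consider the nominal plant and ROM
$$x^+=(x_2,\ u,\ ax_3),\qquad\hat x^+=\hat x+b\hat u,\qquad\hat{\mathbb X}=\hat{\mathbb U}=[-1,1].$$
In both methods, normalize the first entry of $R$ to $1$. Take $x(0)=(0,0,1)$ and inputs $1,0,0,0$, and suppose that the disturbance happens to vanish during the experiment. Then $H$ is invertible, and $\mathcal C$ shrinks to the true system as $\varepsilon\to0$.

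Consider any feasible point of the SDP in [1], and write $\vartheta$ for its parameter $\mu_2$. Its constraint $XK_2=0$ forces the first entry of $X_+K_2-R\hat B$ to equal $-b$. Hence [1, (15a)] gives $\rho/\alpha\ge(1+1/\vartheta)b^2$. The closed loop always has the eigenvalue $a$, so [1, (19)] gives $(1+\vartheta)a^2\le\kappa$. For every tuning, therefore,
$$\delta^2\ge\frac{b^2}{(1-a^2/\kappa)(1-\kappa)}\ge\frac{b^2}{(1-a)^2},\qquad\text{that is,}\quad\delta\ge\theta^{-1/4}.$$

For (12), take $R=(1,1,\theta)$, $P=\operatorname{diag}(1,4,1)$, and $u=\hat x^+$. Nominally, $e^+=(e_2-b\hat u,\ 0,\ ae_3-\theta^2\hat x)$. Young's inequality and $1-\sqrt a\ge\theta/2$ give
$$|e^+|_P^2\le2e_2^2+a^{3/2}e_3^2+2b^2+2\theta^3.$$
Here $\max\{1/2,a^{3/2}\}<a$ and $2b^2+2\theta^3<3b^2$. Uncertainty and disturbance change $e^+$ by at most $O(\varepsilon)(|e|+1+|w|)$. So, for $\varepsilon$ small enough depending on $\theta$, property $\mathrm D$ holds at rate $a$ with $c+\sigma\le3b^2$. By (13),
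$$\delta_\star(a)\le\sqrt3\,\theta^{1/4}.$$

As $\theta\to0$, the new bound tends to zero while that of [1] diverges. If $R=(1,1,\theta)$ is prescribed in full, the estimate above still holds. The SDP of [1] is then infeasible, because the third row of [1, (13d)] reads $a\theta=\theta$.

**Sharpness of $\sqrt2$.** Let $n=m=1$, $\varepsilon^2=17/32$, $X=[4\ \ 1]$, $X_+=[1\ \ 1/4]$, and $U=[1/4\ \ {-1}]$. Then
$$\mathcal C=\{(A,B):(4A-1)^2+B^2\le1\},\qquad\chi=1.$$
For $1/4<\kappa<1$, put $\psi=\varepsilon^2/(1-1/(4\kappa))$ and $\omega=\sqrt\psi-\varepsilon$. Use the ROM $\hat x^+=\hat x/2$ with $\hat{\mathbb X}=[-2\omega,2\omega]$, $\hat{\mathbb U}=\{0\}$, and $\mathcal R=\{1\}$.

With $u=0$, we have $e^+=Ae+(A-1/2)\hat x+\varepsilon w$. For $|w|\le1$, the inequality $(e^+)^2\le\kappa e^2+\psi$ holds at $A=0$ by the choice of $\omega$, and at $A=1/2$ by Cauchy–Schwarz. By convexity it holds on $\mathcal C$. Thus $e^2$ is an SF with $\delta^2=\psi/(1-\kappa)$.

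On the other hand, a feasible point of (12) satisfies (6) at $\hat x=2\omega$. The systems $(0,0)$ and $(1/2,0)$ are unaffected by $u$. The first forces $c\ge P\omega^2$. Letting $|(e,w)|\to\infty$ in the second forces $1/(4\kappa)+P\varepsilon^2/\sigma\le1$, that is, $\sigma\ge P\psi$. Since $c+\sigma\le1-\kappa$ and $\gamma\ge1/P$,
$$\frac{\delta_\star(\kappa)^2}{\delta^2}\ge1+\frac{\omega^2}{\psi}\longrightarrow2\qquad\text{as }\kappa\downarrow\tfrac14.$$
Hence the constant in Theorem 3.7(d) cannot be reduced, nor can the one in part (e) at $\chi=1$.

## VI. Conclusion

Under a mild nondegeneracy condition, two LMIs decide whether any interface can enforce a given quadratic dissipation inequality for all data-consistent systems. When they hold, they supply a linear interface in closed form. The resulting design contains that of [1], can improve on it by an unbounded factor, and comes with explicit converse bounds for polytopic ROM constraints. It also yields sufficient conditions for input–output data and for known Lipschitz nonlinearities. Necessary conditions in these last two settings remain open.
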